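\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\bm W}
\newcommand{\bH}{\bm H}
\newcommand{\bG}{\bm G}
\newcommand{\bP}{\bm P}
\newcommand{\bY}{\bm Y}
\newcommand{\bZ}{\bm Z}
\newcommand{\bb}{\bm b}
\newcommand{\bc}{\bm c}
\newcommand{\be}{\bm e}
\newcommand{\bh}{\bm h}
\newcommand{\bp}{\bm p}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\one}{\bm 1}
\newcommand{\zero}{\bm 0}
\newcommand{\MLab}{\texttt{M-lab}}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of Neural Collapse in Multi-label Learning\\ with Pick-all-label Loss}
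\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit neural collapse for multi-label classification under the unconstrained feature model. A theorem of Li, Li, Wang and Qu describes the global minimizers of the regularized pick-all-label loss: (i) the classifier is a simplex equiangular tight frame, and (ii) each feature is a positive multiple of the sum of the classifier rows of its tags. It also asserts that the landscape is benign. We give a short, self-contained proof of the whole theorem. A single identity shows both that second-order critical points are globally optimal and that all minimizers make the same predictions. These predictions inherit the symmetry of the labels, and the geometry can then be read off the first-order conditions. With $K$ labels, the proof covers every feature dimension $d\ge K-1$, whereas the original landscape argument needs $d>K$. It also finds the exact weight decay at which the minimizer degenerates to zero.
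\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Deep classifiers that are trained long enough tend to develop a rigid last layer. The features of each class merge into one point, these points form a simplex equiangular tight frame (ETF), and the classifier aligns with them. This is \emph{neural collapse} (NC) \cite{papyan}. It is usually analyzed in the \emph{unconstrained feature model} (UFM), where the features are free variables \cite{mixon,fang,zhu}.

Li, Li, Wang and Qu \cite{li} found its counterpart for \emph{multi-label} (\MLab) classification, where a sample carries a set of tags. According to their main theorem \cite[Theorem~1]{li}, the optimal classifier is still a simplex ETF, and a feature with several tags is a scaled average of the corresponding single-tag features. Their proof builds a lower bound for the loss and analyzes its equality case through eight lemmas. The main obstacle is that samples with different numbers of tags share one classifier, so the bounds for all of these groups must be tuned to be tight at once. This paper gives a proof in which nothing has to be tuned.

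\paragraph{Our contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{A short proof of the global optimality of \MLab~NC.} Two brief lemmas and a relabeling argument prove the entire theorem. Beyond calculus and linear algebra, we use only that the Kullback--Leibler divergence between distinct distributions is positive.
\item \textbf{A benign landscape for all $d\ge K-1$.} The theorem in \cite{li} states this property for $d\ge K-1$, but it is proved there only for $d>K$. The same two lemmas give the full range.
\item \textbf{The exact condition for a nonzero solution.} The statement in \cite{li} divides by the norm of a classifier row, and so tacitly assumes that this norm is nonzero. This fails for large weight decay. We treat all penalties and determine exactly when it fails.
\end{itemize}

\paragraph{Related works on multi-label learning.}
The pick-all-label loss is one of the reductions to multi-class learning studied in \cite{menon}. Following \cite{li}, Ma et al.\ \cite{ma} study imbalanced labels, starting from the same family of affine lower bounds. Soft labels are a closely related setting. Zhao et al.\ \cite{zhao} analyze them as the regularization vanishes. Du, He and Su \cite{du} obtain a simplex ETF in a layer-peeled model whose targets form an orbit of a $2$-transitive group.

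\paragraph{Related works on neural collapse.}
Our proof borrows two ideas. The first is to certify global optimality by perturbing a factorization along a null vector of one factor. This comes from low-rank optimization \cite{burer,bach,haeffele}, and Zhu et al.\ \cite{zhu} applied it to the multi-class UFM with $d>K$. Gu and Shen \cite{gu} reached $d=K$ by observing that the columns of the loss gradient sum to zero, an observation that we also use.

The second idea is that a unique minimizer inherits the symmetries of the data. Here the closest work is that of Hong and Ling \cite{hong} on the multi-class UFM. They pass to a nuclear-norm relaxation (see also \cite{zhu,thrampoulidis}), show that its minimizer is unique and has the block structure of the data, and recover the factors by a singular value decomposition. They also obtain the multi-class case of our weight decay threshold. Section~\ref{sec:ideas} compares these arguments with ours. No result from these papers is assumed in our proofs.

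\paragraph{Basic notations.}
For a matrix $\bm A$, we write $\bm a_j$ for its $j$-th column and $\bm a^k$ for its $k$-th row, viewed as a column vector. The standard basis vectors are $\be_k$, the trace inner product is $\langle\cdot,\cdot\rangle$, and $[K]=\{1,\dots,K\}$. The all-ones vectors of $\R^K$ and $\R^N$ are $\one$ and $\one_N$. The matrix $\bP=\bm I_K-\frac1K\one\one^\top$ is the orthogonal projection onto $\one^\perp$.

\paragraph{Paper organization.}
Section~\ref{sec:problem} defines the model. Section~\ref{sec:results} states the results and explains the argument, and Section~\ref{sec:conclusion} discusses its scope. The Appendices contain the complete proofs.

\section{Problem Formulation}\label{sec:problem}

We work in the setting of \cite{li}. The last layer of a network maps a feature $\bh\in\R^d$ to the logits $\bz=\bW\bh+\bb\in\R^K$, where $K\ge2$.

\paragraph{Notations for multi-label dataset.}
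Each sample $i\in[N]$ has a nonempty proper subset $S_i\subset[K]$ of tags. Its \emph{multiplicity} is $m_i=|S_i|$, and $\mathcal M$ is the set of multiplicities that occur. Let $\by_S\in\{0,1\}^K$ be the indicator vector of $S$, and let $\bY=[\by_{S_1}\cdots\by_{S_N}]$. The data are \emph{balanced within each multiplicity} if, for each $m\in\mathcal M$, every $m$-element subset of $[K]$ is the tag set of the same number $n_m$ of samples. No relation among the different $n_m$ is required.

\paragraph{The ``pick-all-labels'' loss.}
This loss charges one cross-entropy term per tag. With $\lse(\bz)=\log\sum_k\exp(z_k)$, it is
\[
\mathcal L_{\mathtt{PAL}}(\bz,\by_S)=\sum_{k\in S}\big(\lse(\bz)-z_k\big)=|S|\lse(\bz)-\langle\by_S,\bz\rangle .
\]

\paragraph{Optimization under the UFM.}
The features are optimized together with the last layer.

\begin{definition}[Nonconvex Training Loss under UFM]
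Let $\lambda_W,\lambda_H>0$ and $\lambda_b\ge0$, and put $g(\bZ)=\frac1N\sum_{i=1}^N\mathcal L_{\mathtt{PAL}}(\bz_i,\by_{S_i})$. The training problem is to minimize
\begin{equation}\label{eq:f}
f(\bW,\bH,\bb)=g(\bW\bH+\bb\one_N^\top)+\lambda_W\|\bW\|_F^2+\lambda_H\|\bH\|_F^2+\lambda_b\|\bb\|^2
\end{equation}
over $\bW\in\R^{K\times d}$, $\bH\in\R^{d\times N}$ and $\bb\in\R^K$.
\end{definition}

\section{Main Results}\label{sec:results}

\subsection{Multi-label Neural Collapse (\MLab~NC)}

The phenomenon identified in \cite{li} has three parts.
\begin{enumerate}[leftmargin=*]
\item \textbf{Variability collapse.} Samples with the same tag set have the same feature.
\item \textbf{Self-duality.} A feature with the single tag $k$ is proportional to $\bw^k$.
\item \textbf{\MLab~ETF.} The single-tag features form a simplex ETF, meaning that their Gram matrix is a positive multiple of $\bP$. The feature of a tag set $S$ is a scaled average of the single-tag features of the elements of $S$.
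\end{enumerate}

\subsection{Global Optimality \& Benign Landscape Under UFM}

\subsubsection{Global Optimality of \MLab~NC}

\begin{theorem}[\textbf{Global Optimality of \MLab~NC}]\label{thm:main}
Let $d\ge K-1$, and let the data be balanced within each multiplicity. Every global minimizer $(\bW,\bH,\bb)$ of \eqref{eq:f} has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Bias.} We have $\bb=b\one$, where $b=0$ or $\lambda_b=0$.
\item \emph{Simplex ETF.} We have $\bW\bW^\top=s\bP$ for some $s\ge0$. In particular, all rows of $\bW$ have the same norm $w=\sqrt{s(K-1)/K}$.
\item \emph{Tag-wise average.} There are numbers $C_m>0$, $m\in\mathcal M$, such that
\[
\bh_i=C_{m_i}\sum_{k\in S_i}\bw^k\qquad\text{for all } i\in[N].
\]
\item \emph{Nondegeneracy.} We have $s>0$ if and only if
\begin{equation}\label{eq:threshold}
4N^2\lambda_W\lambda_H<a:=\sum_{m\in\mathcal M}n_m\binom{K-2}{m-1}.
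\end{equation}
In that case the $C_m$ are unique, and $\bm M=\frac1w\bm U\bW^\top$ satisfies $\bm M^\top\bm M=\frac K{K-1}\bP$ for every orthogonal $\bm U\in\R^{d\times d}$. Otherwise $\bW=\zero$ and $\bH=\zero$.
\end{enumerate}
In addition, $f$ is a strict saddle function without spurious local minima, in the sense of Theorem~\ref{thm:landscape}.
\end{theorem}

The proof is in Appendix~\ref{app:optimality}. We first discuss the statement.

\paragraph{Relation to the original theorem.}
Under \eqref{eq:threshold}, Theorem~\ref{thm:main} contains every conclusion of \cite[Theorem~1]{li}, and (ii) and (iii) give the three parts of \MLab~NC. When \eqref{eq:threshold} fails, the normalized matrix $\bm M$ is undefined and the $C_m$ are arbitrary. Thus \eqref{eq:threshold} is exactly the range in which those two clauses of the original statement can hold. Its other clauses hold for all penalties.

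\paragraph{The tag-wise average coefficients.}
The proof in \cite{li} depends on the solvability of a nonlinear system for the coefficients, which is checked there numerically. Our proof needs no such system. Instead, one follows from it.

\begin{proposition}\label{prop:coefficients}
Under the hypotheses of Theorem~\ref{thm:main} and \eqref{eq:threshold}, the system
\begin{equation}\label{eq:system}
KC_m+mC_m\big(\exp(sC_m)-1\big)=\frac{K}{2N\lambda_H}\quad(m\in\mathcal M),
\qquad
\sum_{m\in\mathcal M}n_m\binom{K-2}{m-1}C_m^2=\frac{\lambda_W}{\lambda_H}
\end{equation}
has exactly one positive solution. It gives the constants $s$ and $C_m$ of every global minimizer.
\end{proposition}

\subsubsection{Proof Ideas of Theorem~\ref{thm:main} and Comparison with Earlier Proofs}\label{sec:ideas}

At a critical point, we write the change in $f$ exactly as a sum of three terms: Kullback--Leibler divergences between the old and new softmax predictions, values of one quadratic form $q$, and a square (Lemma~\ref{lem:gap}). If the Hessian is positive semidefinite, then $q\ge0$ (Lemma~\ref{lem:q}). The point is therefore globally optimal, which is the landscape result, and all minimizers share its predictions.

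Relabeling the tags maps minimizers to minimizers. Hence the prediction for sample $i$ takes one value on $S_i$ and one value off $S_i$. Its loss gradient is then a negative multiple of the centered label $\bP\by_{S_i}$, so the equation $\nabla_{\bh_i}f=\zero$ \emph{is} the tag-wise average property. Substituting this into the logits gives the ETF.

\begin{itemize}[leftmargin=*]
\item \textbf{Compared with the lower-bound method} \cite{li,ma}, we never compute the optimal value or the optimal scales. The interaction between multiplicities affects only those scales, so it drops out. This removes the tuning constants and their nonlinear system, the chain of equality conditions, and the pseudo-inverses and projections of label matrices. The landscape needs no separate analysis.
\item \textbf{Compared with the multi-class relaxation method} \cite{zhu,hong,gu}, we stay in the original variables. We use neither the variational formula for the nuclear norm nor its subdifferential, and we need no singular value decomposition to recover $\bW$ and $\bH$. The condition $q\ge0$ is equivalent to the spectral-norm certificate of \cite[Lemma~C.4]{zhu}. Keeping the exact remainder in Lemma~\ref{lem:gap} proves that certificate and the uniqueness of the predictions together.
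\end{itemize}

\subsubsection{Nonconvex Landscape Analysis}

We use the term \emph{strict saddle function} as in \cite[Theorem~2]{li}. This part needs no balance assumption.

\begin{theorem}[\textbf{Benign Optimization Landscape}]\label{thm:landscape}
Let $d\ge K-1$. Every local minimizer of \eqref{eq:f} is global. At every other critical point, the Hessian of $f$ has a negative eigenvalue.
\end{theorem}

The discussion after \cite[Theorem~2]{li} leaves $d=K$ as a conjecture, and excludes $d=K-1$ because $\bW$ may then have no null vector. This turns out to be harmless: a critical point at which $\bW$ has no null vector is automatically a global minimizer.

\section{Conclusion}\label{sec:conclusion}

In the UFM, \MLab~NC follows from the uniqueness of the optimal predictions, the symmetry of the labels, and the first-order conditions. We close with two comments on the scope of this argument.

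\paragraph{Samples with all tags.}
Suppose that samples with $S_i=[K]$ are added to the data. The lemmas and Step~1 of the proof are unchanged, and they show that the predictions for these samples are uniform. Their loss gradients vanish, so $\bh_i=\zero$, as conjectured in \cite{li}.

\paragraph{Many labels.}
When $d<K-1$, a simplex ETF does not fit in $\R^d$, and the first case in the proof of Lemma~\ref{lem:q} breaks down. Our argument does not describe the minimizers in this regime.

{\small
\begin{thebibliography}{99}
\bibitem{bach} F.~Bach, J.~Mairal, and J.~Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.
\bibitem{burer} S.~Burer and R.~D.~C. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Mathematical Programming}, 103:427--444, 2005.
\bibitem{du} Z.~Du, H.~He, and W.~Su. Uncovering symmetry transfer in large language models via layer-peeled optimization. arXiv:2605.12756, 2026.
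\bibitem{fang} C.~Fang, H.~He, Q.~Long, and W.~J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS}, 118(43), 2021.
\bibitem{gu} S.~Gu and Y.~Shen. Geometric analysis of unconstrained feature models with $d=K$. arXiv:2407.10702, 2024.
\bibitem{haeffele} B.~D. Haeffele and R.~Vidal. Structured low-rank matrix factorization: Global optimality, algorithms, and applications. arXiv:1708.07850, 2017.
\bibitem{hong} W.~Hong and S.~Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. arXiv:2309.09725, 2023.
\bibitem{li} P.~Li, X.~Li, Y.~Wang, and Q.~Qu. Neural collapse in multi-label learning with pick-all-label loss. In \emph{ICML}, PMLR 235:28060--28094, 2024. Statements are numbered as in arXiv:2310.15903.
\bibitem{ma} X.~Ma, Y.~Yang, S.~Li, and X.~Hui. How label imbalance shapes geometry: A general spectral analysis of multi-label neural collapse. arXiv:2605.01897, 2026.
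\bibitem{menon} A.~K. Menon, A.~S. Rawat, S.~Reddi, and S.~Kumar. Multilabel reductions: What is my loss optimising? In \emph{NeurIPS}, 2019.
\bibitem{mixon} D.~G. Mixon, H.~Parshall, and J.~Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
\bibitem{papyan} V.~Papyan, X.~Y. Han, and D.~L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40):24652--24663, 2020.
\bibitem{thrampoulidis} C.~Thrampoulidis, G.~R. Kini, V.~Vakilian, and T.~Behnia. Imbalance trouble: Revisiting neural-collapse geometry. In \emph{NeurIPS}, 2022.
\bibitem{zhao} Y.~Zhao, T.~Behnia, V.~Vakilian, and C.~Thrampoulidis. Implicit geometry of next-token prediction: From language sparsity patterns to model representations. arXiv:2408.15417, 2024.
\bibitem{zhu} Z.~Zhu, T.~Ding, J.~Zhou, X.~Li, C.~You, J.~Sulam, and Q.~Qu. A geometric analysis of neural collapse with unconstrained features. In \emph{NeurIPS}, 2021. arXiv:2105.02375.
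\end{thebibliography}
}

\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section*{Organization of Appendices}
Appendix~\ref{app:optimality} proves (i)--(iv) of Theorem~\ref{thm:main}, then the two lemmas on which they rest, and finally Proposition~\ref{prop:coefficients}, which neither theorem needs. Appendix~\ref{app:landscape} deduces Theorem~\ref{thm:landscape} from the same lemmas.

\section{Optimality Condition}\label{app:optimality}

\subsection{Additional notations}

Let $\bu_S=\bP\by_S=\by_S-\frac{|S|}K\one$. Given $(\bW,\bH,\bb)$, let $\bZ=\bW\bH+\bb\one_N^\top$, and call $\bp_i=\operatorname{softmax}(\bz_i)$ the \emph{prediction} for sample $i$. Its entries $p_i(k)$ are positive and sum to $1$, and entrywise
\begin{equation}\label{eq:logp}
\log\bp_i=\bz_i-\lse(\bz_i)\one .
\end{equation}
The gradient $\bG=\nabla g(\bZ)$ has columns $\bm g_i=\frac1N(m_i\bp_i-\by_{S_i})$, so $\one^\top\bG=\zero$. The point is critical for $f$ if and only if
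\begin{equation}\label{eq:critical}
\bG\bH^\top=-2\lambda_W\bW,\qquad \bW^\top\bG=-2\lambda_H\bH,\qquad \bG\one_N=-2\lambda_b\bb .
\end{equation}
Multiplying the first and third equations by $\one^\top$ gives
\begin{equation}\label{eq:centered}
\one^\top\bW=\zero,\qquad \lambda_b\one^\top\bb=0 .
\end{equation}
To a critical point we attach the quadratic form
\[
q(\bx,\bv)=\bx^\top\bG\bv+\lambda_W\|\bx\|^2+\lambda_H\|\bv\|^2,\qquad \bx\in\R^K,\ \bv\in\R^N .
\]
The first two equations of \eqref{eq:critical} say that $\nabla q$ vanishes at $(\bW\bc,\bH^\top\bc)$ for every $\bc\in\R^d$. These vectors thus lie in the kernel of the symmetric matrix of $q$, so
\begin{equation}\label{eq:shift}
q(\bx+\bW\bc,\ \bv+\bH^\top\bc)=q(\bx,\bv)\qquad\text{for all }\bx,\bv,\bc .
\end{equation}

\subsection{Proofs}

We begin with the theorem. It uses two facts, which are proved directly afterwards and do not depend on it. First, $q\ge0$ at every global minimizer (Lemma~\ref{lem:q}). Second, a critical point with $q\ge0$ is a global minimizer and has the same predictions as any other (Lemma~\ref{lem:gap}). In particular, \emph{all global minimizers have the same predictions}.

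\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: symmetry.} Take samples $i,j$ with $m_i=m_j$, and any permutation $\pi$ of $[K]$ with $\pi(S_i)=S_j$. By balance, there is a permutation $\sigma$ of $[N]$ with $\sigma(i)=j$ and $S_{\sigma(r)}=\pi(S_r)$ for all $r$. Replacing each $\bw^k,b_k,\bh_r$ by $\bw^{\pi(k)},b_{\pi(k)},\bh_{\sigma(r)}$ only reorders the terms of $f$, so it gives another global minimizer. Comparing the two predictions for sample $i$ yields $p_i(k)=p_j(\pi(k))$.

We may choose $\pi$ to send any given element of $S_i$ to any given element of $S_j$, and likewise for the complements. Hence there are $\alpha_m,\beta_m>0$ such that, whenever $m_i=m$, the vector $\bp_i$ equals $\alpha_m$ on $S_i$ and $\beta_m$ off $S_i$. Using $m\alpha_m+(K-m)\beta_m=1$ and \eqref{eq:logp}, respectively, we get
\begin{equation}\label{eq:parallel}
\bm g_i=-\frac{K\beta_m}{N}\,\bu_{S_i},\qquad \bP\bz_i=\log(\alpha_m/\beta_m)\,\bu_{S_i}.
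\end{equation}

\emph{Step 2: the features.} The second equation of \eqref{eq:critical}, with \eqref{eq:parallel} and $\bW^\top\one=\zero$, gives (iii):
\[
\bh_i=-\frac{\bW^\top\bm g_i}{2\lambda_H}=C_m\bW^\top\bu_{S_i}=C_m\sum_{k\in S_i}\bw^k,
\qquad C_m:=\frac{K\beta_m}{2N\lambda_H}>0 .
\]

\emph{Step 3: the bias and the classifier.} Fix $m\in\mathcal M$. Substitute $\bz_i=\bW\bh_i+\bb$ into \eqref{eq:parallel} and use $\bP\bW=\bW$ to obtain
\[
C_m\bW\bW^\top\bu_S+\bP\bb=\log(\alpha_m/\beta_m)\,\bu_S\qquad\text{whenever }|S|=m .
\]
These vectors $\bu_S$ sum to zero, so summing over $S$ gives $\bP\bb=\zero$. With \eqref{eq:centered}, this proves (i). They also span $\one^\perp$, because $1\le m\le K-1$ makes every $\be_k-\be_\ell$ a difference of two of them. Thus $\bW\bW^\top$ acts on $\one^\perp$ as the scalar $s=\log(\alpha_m/\beta_m)/C_m$. It annihilates $\one$ and is positive semidefinite, which proves (ii).

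\emph{Step 4: nondegeneracy.} If $s>0$, then $\bm M^\top\bm M=s\bP/w^2=\frac K{K-1}\bP$. The $C_m$ are then unique, since $\|\bW^\top\bu_{S_i}\|^2=s\|\bu_{S_i}\|^2>0$.

If $s=0$, then $\bW=\zero$ and $\bH=\zero$, and (i) gives $f(\zero,\zero,\bb)=f(\zero,\zero,\zero)$. So the origin is a global minimizer. Conversely, if the origin is a global minimizer, then the common predictions are uniform, so $\alpha_m=\beta_m$ and $s=0$.

At the origin, $\bG=-\bP\bY/N$ and $\bG\one_N=\zero$, so the origin is critical. By the two lemmas, it is a global minimizer exactly when its form $q$ is nonnegative. By balance, $\bY\bY^\top$ has constant diagonal and constant off-diagonal entries. Their difference counts the samples with tag $1$ and without tag $2$, and this count is $a$. Hence $\bG\bG^\top=a\bP/N^2$, and
\[
\min_{\bv}q(\bx,\bv)=\lambda_W\|\bx\|^2-\frac{\|\bG^\top\bx\|^2}{4\lambda_H}
=\lambda_W\|\bx\|^2-\frac{a\|\bP\bx\|^2}{4N^2\lambda_H}.
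\]
This is nonnegative for all $\bx$ exactly when \eqref{eq:threshold} fails, which proves (iv). The final assertion is Theorem~\ref{thm:landscape}.
\end{proof}

The two lemmas hold for arbitrary tag sets.

\begin{lemma}\label{lem:q}
Let $d\ge K-1$. At every critical point of $f$ with positive semidefinite Hessian, $q\ge0$.
\end{lemma}

\begin{proof}
Suppose first that $\bW$ is injective. Its range has dimension $d\ge K-1$ and lies in $\one^\perp$ by \eqref{eq:centered}, so it equals $\one^\perp$. By \eqref{eq:shift}, it suffices to consider $\bx$ proportional to $\one$. Then $\bx^\top\bG=\zero$, so $q(\bx,\bv)\ge0$.

Otherwise $\bW\bc=\zero$ for some unit vector $\bc$. By \eqref{eq:shift}, $\lambda_H\|\bH^\top\bc\|^2=q(\bW\bc,\bH^\top\bc)=0$, so $\bH^\top\bc=\zero$ too. Therefore $(\bW+t\bx\bc^\top)(\bH+t\bc\bv^\top)=\bW\bH+t^2\bx\bv^\top$, and the cross terms in both penalties vanish. It follows that
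\[
f(\bW+t\bx\bc^\top,\ \bH+t\bc\bv^\top,\ \bb)=f(\bW,\bH,\bb)+t^2q(\bx,\bv)+O(t^4).
\]
Since the Hessian is positive semidefinite, $q(\bx,\bv)\ge0$.
\end{proof}

For positive probability vectors, let $\KL(\bp\,\|\,\bp')=\langle\bp,\log\bp-\log\bp'\rangle$. Gibbs' inequality states that this is nonnegative and vanishes only when $\bp=\bp'$. It follows by applying $\log t\le t-1$, which is strict for $t\ne1$, to the ratios $p'(k)/p(k)$.

\begin{lemma}\label{lem:gap}
Let $(\bW,\bH,\bb)$ be a critical point with form $q$. For every $(\bW',\bH',\bb')$, with predictions $\bp_i'$,
\begin{equation}\label{eq:gap}
\begin{split}
&f(\bW',\bH',\bb')-f(\bW,\bH,\bb)\\
&\qquad=\sum_{i=1}^N\frac{m_i}N\KL(\bp_i\,\|\,\bp_i')
+\sum_{j=1}^d q\big(\bW'\be_j,\ {\bH'}^{\top}\be_j\big)+\lambda_b\|\bb'-\bb\|^2 .
\end{split}
\end{equation}
Consequently, if $q\ge0$, then $(\bW,\bH,\bb)$ is a global minimizer, and every global minimizer has $\bp_i'=\bp_i$ for all $i$.
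\end{lemma}

\begin{proof}
By \eqref{eq:logp}, $\lse(\bz_i')-\lse(\bz_i)=\KL(\bp_i\,\|\,\bp_i')+\langle\bp_i,\bz_i'-\bz_i\rangle$. Inserting this into the definition of $g$ gives
\[
g(\bZ')-g(\bZ)=\sum_{i=1}^N\frac{m_i}N\KL(\bp_i\,\|\,\bp_i')+\langle\bG,\bW'\bH'\rangle-\langle\bG,\bW\bH\rangle+\langle\bG\one_N,\bb'-\bb\rangle .
\]
Now add the change in the penalties. By the definition of $q$,
\[
\langle\bG,\bW'\bH'\rangle+\lambda_W\|\bW'\|_F^2+\lambda_H\|\bH'\|_F^2=\sum_{j=1}^d q\big(\bW'\be_j,\ {\bH'}^{\top}\be_j\big).
\]
The same expression for $(\bW,\bH)$ is zero by \eqref{eq:shift}. By \eqref{eq:critical}, the bias terms add up to
\[
-2\lambda_b\langle\bb,\bb'-\bb\rangle+\lambda_b\|\bb'\|^2-\lambda_b\|\bb\|^2=\lambda_b\|\bb'-\bb\|^2 .
\]
This proves \eqref{eq:gap}. If $q\ge0$, every term on its right side is nonnegative, and all of them must vanish when $(\bW',\bH',\bb')$ is a global minimizer.
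\end{proof}

\paragraph{Remark.}
Global minimizers exist in the setting of Theorem~\ref{thm:main}. For $\lambda_b>0$, this holds because $f$ is continuous and coercive. Such a minimizer has $\bb=\zero$, so it remains critical for $\lambda_b=0$, with the same form $q\ge0$. By Lemma~\ref{lem:gap}, it remains a global minimizer.

\begin{proof}[Proof of Proposition~\ref{prop:coefficients}]
Take any global minimizer. Step~3 gives $\alpha_m=\beta_m\exp(sC_m)$ for each $m\in\mathcal M$, so $\beta_m\big(K-m+m\exp(sC_m)\big)=1$. By the definition of $C_m$, this is the first equation of \eqref{eq:system}.

By \eqref{eq:critical}, both $\lambda_W\|\bW\|_F^2$ and $\lambda_H\|\bH\|_F^2$ equal $-\frac12\langle\bG,\bW\bH\rangle$. The second equation follows, since $\|\bW\|_F^2=s(K-1)>0$ and
\[
\|\bH\|_F^2=s\sum_{m\in\mathcal M} n_m\binom Km\frac{m(K-m)}K\,C_m^2=s(K-1)\sum_{m\in\mathcal M} n_m\binom{K-2}{m-1}C_m^2 .
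\]
Thus a positive solution exists. For uniqueness, note that the left side of the first equation is strictly increasing in both $s>0$ and $C_m>0$. So $s$ determines every $C_m$, and a larger $s$ makes every $C_m$ strictly smaller. At most one $s$ can then satisfy the second equation.
\end{proof}

\section{Nonconvex Landscape Analysis}\label{app:landscape}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
By Lemmas~\ref{lem:q} and~\ref{lem:gap}, a critical point with positive semidefinite Hessian is a global minimizer. Since $f$ is smooth, this applies to every local minimizer. At any other critical point the Hessian cannot be positive semidefinite, so it has a negative eigenvalue.
\end{proof}

\end{document}
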